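\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{myex}{Example}[section]
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Ran}{\operatorname{Ran}}
\title{\bf Analyticity of Closed-Loop Optimal Gains for Stochastic Linear-Quadratic Problems with Poisson Jumps and Analytic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the homogeneous indefinite stochastic linear-quadratic problem with Poisson jumps of finite intensity. The coefficients are deterministic and real-analytic in time, for instance constant, and the effective control weight may be singular and change rank. We prove that if a square-integrable optimal feedback gain exists, then an analytic one exists. The resulting optimal state has moments of all orders, and we compute the probability that its flow is invertible. The proof rests on a removable singularity theorem, with a sharp constant, for the Riccati integral-differential equation. For constant coefficients, closed-loop solvability on some short horizon is shown to be equivalent to a finite algebraic condition. The conclusions on analyticity and moments can fail for $C^\infty$ coefficients, and for Nash equilibria of games with constant coefficients.

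\vspace{2mm}

\noindent{\bf Keywords:}\quad stochastic linear-quadratic optimal control, Poisson random measure, closed-loop solvability, Riccati integral-differential equation, removable singularity, analyticity

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 49N10, 49N60, 34A25, 93E20

\section{Introduction}

Since the work of Wonham \cite{Wonham}, {\it stochastic linear-quadratic} (SLQ) problems have been solved by Riccati equations. Chen et al. \cite{CLZ} found that the control weight may be indefinite when the control enters the noise. What matters is an effective weight $\cR(P)$, which depends on the unknown solution $P$ of the Riccati equation. Ait Rami et al. \cite{AMZ} allowed $\cR(P)$ to be singular by using its pseudo-inverse. Sun and Yong \cite{SY} and Sun et al. \cite{SLY} showed that closed-loop solvability amounts to solving this generalized equation with a feedback gain in $L^2$. They also showed \cite{SLY} that a solution with uniformly positive $\cR(P)$ exists exactly when the cost is uniformly convex. For other aspects of the singular case, see Ferrante and Ntogramatzidis \cite{FN} on deterministic systems, Wang et al. \cite{WSY} on locally square-integrable gains, and Zhang et al. \cite{ZYM} on Riccati equations with compensating measures.

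For {\it SLQ problems with Poisson jumps} (SLQP problems) and random coefficients, the Riccati equation was studied by Meng \cite{Meng} and Zhang et al. \cite{ZDM}. Ding et al. \cite{DWXZ} recently solved it under uniform convexity. For deterministic coefficients, and without uniform convexity, Li and Shi \cite{LS} characterized closed-loop solvability through a {\it Riccati integral-differential equation} (RIDE), again with a gain $\Theta\in L^2$. They pointed out that the matrix $I+F(e)+G(e)\Theta$, which multiplies the optimal state at a jump with mark $e$, cannot be assumed invertible. An example in which it vanishes is given in \cite[Example 1.2]{DWXZ}.

We ask a more basic question about the same matrix: {\it can it be taken bounded?} Under Brownian noise, every deterministic $L^2$ gain gives a state with all moments finite. Under jumps, an $L^2$ gain guarantees only a second moment, and even for $C^\infty$ coefficients the unique optimal state may have no higher one (Example \ref{ex:smooth}). One would like to know whether this can happen for constant coefficients. If $\cR(P)$ stays invertible it cannot, by Cauchy's theorem for ordinary differential equations. But where $\cR(P)$ changes rank, the right-hand side of the RIDE is discontinuous, and its solutions can have branch points. To our knowledge, the works above and the theory of rational matrix equations in Dragan et al. \cite{DFHM} give no regularity of the gain at such times beyond the assumed $L^2$ bound, even without jumps.

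Our results concern homogeneous problems with finite jump intensity and deterministic coefficients that are analytic in time. (1) A singularity of the RIDE is removable if the gain is integrable and its action on the noise stays, in an averaged sense, below the rate $(2|s-s_0|)^{-1/2}$ (Theorem \ref{thm:rem}). The exponent and the constant are sharp. Nothing is assumed about the rank or sign of $\cR(P)$. (2) Every closed-loop solvable problem has an analytic optimal gain. This answers the question, gives all moments, and determines the probability that the optimal flow is invertible (Theorem \ref{thm:main}). (3) When closed-loop solvability is lost as the horizon grows, either the value drops at once to $-\infty$, or the gain blows up at least at the critical rate (Theorem \ref{thm:end}). (4) Closed-loop solvability on some short horizon is decided by formal power series. For constant coefficients, a number of terms depending only on the dimensions suffices (Theorem \ref{thm:test}). All of these results include the Brownian case.

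Several classical ideas are used. We improve approximate gains one order at a time, in the spirit of Kleinman's policy iteration \cite{Kleinman}. Passing from approximate to formal solutions, and deciding formal solvability in finitely many steps, are themes of Denef and Lipshitz \cite{DL}. Convergence is obtained from an equation of Briot--Bouquet type (see Hille \cite{Hille}). The main new step is Proposition \ref{pro:ind}, which shows that one integral bound on the gain removes the obstructions of all orders.

Section 2 formulates the problem and records two identities. Section 3 contains the main results, their proofs, and examples showing their sharpness. Section 4 concludes.

\section{Problem formulation and preliminaries}

Let $\mathbb{S}^n$ be the space of real symmetric $n\times n$ matrices. We write $|\cdot|$ for Hilbert space norms and the corresponding operator norms. The transpose, pseudo-inverse and range of a matrix $M$ are $M^\top$, $M^\dagger$ and $\Ran M$. A function is {\it analytic} on a closed interval if it is real-analytic on a neighbourhood of it. The order of vanishing of a power series is denoted by $\ord$, with $\ord 0=\infty$.

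Fix $T>0$. Let $W$ be a one-dimensional Brownian motion and $N$ an independent Poisson random measure on $\mathbf{E}\times[0,T]$ with compensator $\pi(de)ds$, where $\pi(\mathbf{E})<\infty$. Let $\tilde N$ be the compensated measure and $\mathbb{F}$ the augmented filtration of $(W,N)$. Let $\mathcal{U}[t,T]$ be the space of square-integrable, $\mathbb{F}$-predictable, $\mathbb{R}^m$-valued processes on $[t,T]$. The state equation and the cost are
\begin{equation}\label{state}\left\{
\begin{aligned}
dX&=(AX+Bu)ds+(CX+Du)dW+\int_\mathbf{E}\big[F(e)X_-+G(e)u\big]\tilde N(deds),\\
X(t)&=x\in\mathbb{R}^n,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{cost}
J(t,x;u)=\mathbb{E}\bigg\{\int_t^T\big[\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big]ds+\langle HX(T),X(T)\rangle\bigg\}.
\end{equation}
The time variable $s$ is usually suppressed. We use two assumptions.

\textbf{(H1)} The matrix functions $A,B,C,D,Q,S,R$ on $[0,T]$ and $F,G$ on $[0,T]\times\mathbf{E}$ are deterministic, measurable and bounded. The matrices $Q$, $R$ and $H$ are symmetric.

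\textbf{(H2)} The functions $A,B,C,D,Q,S,R,F(\cdot,e),G(\cdot,e)$ extend holomorphically to a convex complex neighbourhood of $[0,T]$ independent of $e$, and are bounded there uniformly in $e$.

Bounded coefficients that do not depend on time satisfy (H2). No weight is assumed to be positive.

\textbf{Problem (SLQP)$^0$}. Given $(t,x)\in[0,T)\times\mathbb{R}^n$, minimize $J(t,x;u)$ over $u\in\mathcal{U}[t,T]$. The infimum is denoted by $V(t,x)$.

\begin{mydef}
A function $\Theta\in L^2(t,T;\mathbb{R}^{m\times n})$ is an optimal gain on $[t,T]$ if the feedback $u=\Theta X_-$ attains $V(t,x)$ for every $x\in\mathbb{R}^n$. If there is one, Problem (SLQP)$^0$ is called closed-loop solvable on $[t,T]$.
\end{mydef}

For $P\in\mathbb{S}^n$, put
\begin{equation*}
\begin{aligned}
\cQ(P)&=Q+PA+A^\top P+C^\top PC+\int_\mathbf{E}F(e)^\top PF(e)\pi(de),\\
\cL(P)&=S+B^\top P+D^\top PC+\int_\mathbf{E}G(e)^\top PF(e)\pi(de),\\
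\cR(P)&=R+D^\top PD+\int_\mathbf{E}G(e)^\top PG(e)\pi(de),\qquad
\cM(P)=\begin{pmatrix}\cQ(P)&\cL(P)^\top\\ \cL(P)&\cR(P)\end{pmatrix}.
\end{aligned}
\end{equation*}
The matrix $\cM(P)$ is symmetric and affine in $P$. Under (H2) it is analytic in $s$. The action of the control on the noise is described by the operator
\[
\cG(s):\mathbb{R}^m\to\mathbb{H}:=\mathbb{R}^n\oplus L^2(\pi;\mathbb{R}^n),\qquad \cG(s)u=\big(D(s)u,\,G(s,\cdot)u\big),
\]
which is Lipschitz in $s$ under (H2). A matrix $Y\in\mathbb{S}^n$ acts pointwise on $\mathbb{H}$ with norm $|Y|$, and
\begin{equation}\label{RG}
\cR(P+Y)=\cR(P)+\cG^*Y\cG.
\end{equation}

For a symmetric matrix function $p$ and an $m\times n$ matrix function $\theta$, define
\[
\cF(p,\theta)=\cQ(p)+\cL(p)^\top\theta,\qquad \alpha(p,\theta)=\dot p+\cF(p,\theta),\qquad \beta(p,\theta)=\cL(p)+\cR(p)\theta.
\]

\begin{mydef}
A Riccati pair on an interval consists of a locally absolutely continuous $\mathbb{S}^n$-valued function $P$ and a locally integrable $\mathbb{R}^{m\times n}$-valued function $\Theta$ such that $\alpha(P,\Theta)=0$ and $\beta(P,\Theta)=0$ almost everywhere.
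\end{mydef}

Eliminating $\Theta$ gives the RIDE of \cite{LS} with its range condition:
\[
\dot P+\cQ(P)-\cL(P)^\top\cR(P)^\dagger\cL(P)=0,\qquad \Ran\cL(P)\subseteq\Ran\cR(P).
\]
The next proposition is the homogeneous case of \cite[Theorem 3.2]{LS}. We include a short proof, based on the completion of squares in \cite[Lemma 2.3]{SLY} and \cite[Proposition 3.1]{LS}.

\begin{mypro}\label{pro:LS}
Let (H1) hold. Then $\Theta\in L^2(t,T;\mathbb{R}^{m\times n})$ is an optimal gain on $[t,T]$ if and only if it belongs to a Riccati pair $(P,\Theta)$ on $[t,T]$ with $P(T)=H$ and $\cR(P)\geqslant0$ a.e. In this case $V(t,x)=\langle P(t)x,x\rangle$.
\end{mypro}

\begin{proof}
Let $P$ solve the Lyapunov equation $\alpha(P,\Theta)+\Theta^\top\beta(P,\Theta)=0$, $P(T)=H$. This is a linear equation in $\mathbb{S}^n$ with integrable coefficients. The admissible controls are exactly those of the form $u=\Theta X_-+v$ with $v\in\mathcal{U}[t,T]$. It\^o's formula gives
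\begin{equation}\label{square}
J(t,x;u)=\langle P(t)x,x\rangle+\mathbb{E}\int_t^T\big[2\langle\beta(P,\Theta)X,v\rangle+\langle\cR(P)v,v\rangle\big]ds,
\end{equation}
which proves sufficiency. Conversely, if $\Theta$ is optimal, the last expectation is nonnegative for all $x$ and $v$. Take $v$ deterministic and replace it by $\varepsilon v$. The term of order $\varepsilon$ gives $\int_t^T\langle\beta(P,\Theta)\Psi x,v\rangle ds=0$, where $\Psi$ is the fundamental matrix of $A+B\Theta$ with $\Psi(t)=I$. Since $\Psi$ is invertible, $\beta(P,\Theta)=0$. Then $\alpha(P,\Theta)=0$, and (\ref{square}) yields $\cR(P)\geqslant0$ a.e.
\end{proof}

We shall also use a version, with remainders, of the familiar formula for the difference of two Riccati solutions. For $m\times n$ matrices $\theta_1,\theta_2$, define a linear map by
\[
\Lambda_{\theta_1,\theta_2}Y=\begin{pmatrix}I&\theta_1^\top\end{pmatrix}\big[\cM(Y)-\cM(0)\big]\begin{pmatrix}I\\ \theta_2\end{pmatrix}.
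\]
Its norm is at most $c(1+|\theta_1|)(1+|\theta_2|)$.

\begin{mypro}\label{pro:diff}
Let (H1) hold, and let $\cF_i,\alpha_i,\beta_i$ correspond to $(p_i,\theta_i)$, $i=1,2$. Then
\begin{align}
\Lambda_{\theta_1,\theta_2}(p_1-p_2)&=\cF_1^\top+\beta_1^\top\theta_2-\cF_2-\theta_1^\top\beta_2,\label{alg}\\
\frac{d}{ds}(p_1-p_2)+\Lambda_{\theta_1,\theta_2}(p_1-p_2)&=\alpha_1^\top+\beta_1^\top\theta_2-\alpha_2-\theta_1^\top\beta_2.\label{diff}
\end{align}
In particular, if two Riccati pairs on a compact interval satisfy $(1+|\Theta_1|)(1+|\Theta_2|)\in L^1$ and $P_1=P_2$ at one point, then $P_1\equiv P_2$.
\end{mypro}

\begin{proof}
We have $\cM(p_i)\binom{I}{\theta_i}=\binom{\cF_i}{\beta_i}$, and $\cM(p_i)$ is symmetric. Hence $(I\ \ \theta_1^\top)\cM(p_i)\binom{I}{\theta_2}$ equals $\cF_1^\top+\beta_1^\top\theta_2$ for $i=1$ and $\cF_2+\theta_1^\top\beta_2$ for $i=2$. Subtraction gives (\ref{alg}), and (\ref{diff}) follows. The last assertion follows from Gronwall's inequality.
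\end{proof}

Finally, we recall Rellich's theorem \cite[Chapter II, \S6]{Kato}. Near any point, an analytic $\mathbb{S}^m$-valued function of one real variable can be written as $\sum_{i=1}^m\lambda_i\xi_i\xi_i^\top$, with analytic eigenvalues $\lambda_i$ and analytic orthonormal eigenvectors $\xi_i$.

\section{Main results}

We first study the RIDE near a fixed time $s_0\in[0,T]$, and write $z=s-s_0$.

\begin{mydef}
An approximate solution of order $k\geqslant0$ at $(s_0,P_0)$ is a pair $(p,\theta)$ of formal power series in $z$ such that $p$ is symmetric, $p(s_0)=P_0$, and both $\alpha(p,\theta)$ and $\beta(p,\theta)$ are $O(z^k)$.
\end{mydef}

This property depends only on $p$ modulo $z^{k+1}$ and $\theta$ modulo $z^k$. Thus $p$ and $\theta$ may always be taken to be polynomials of degree at most $k$.

\begin{mypro}\label{pro:formal}
Let (H1)-(H2) hold, and suppose that approximate solutions of all orders exist at $(s_0,P_0)$. Then there is an analytic Riccati pair $(\tilde P,\tilde\Theta)$ near $s_0$ with $\tilde P(s_0)=P_0$. Moreover, every approximate solution $(p,\theta)$ of order $k$ satisfies $p=\tilde P+O(z^{k+1})$.
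\end{mypro}

\begin{proof}
{\it Step 1: a formal solution.} By (\ref{diff}), the difference $y$ of the first components of two approximate solutions of order $k$ satisfies $\dot y+\Lambda y=O(z^k)$ and $y(s_0)=0$, where $\Lambda$ is a power series. Comparing coefficients gives $y=O(z^{k+1})$. So if $(p_k,\theta_k)$ has order $k$ for each $k$, there is a unique symmetric formal series $\tilde P$ with $p_k=\tilde P+O(z^{k+1})$ for all $k$. The pair $(\tilde P,\theta_k)$ also has order $k$.

Take a Smith normal form
\[
\cR(\tilde P)=U_1\operatorname{diag}(z^{d_1},\dots,z^{d_r},0,\dots,0)\,U_2,
\]
with $U_1,U_2$ invertible over the ring of formal power series. We have $\cL(\tilde P)+\cR(\tilde P)\theta_k=O(z^k)$ for every $k$. Hence the $i$th row of $U_1^{-1}\cL(\tilde P)$ is divisible by $z^{d_i}$ for $i\leqslant r$, and is zero for $i>r$. Therefore $\beta(\tilde P,\tilde\Theta)=0$ for some formal power series $\tilde\Theta$. For any such $\tilde\Theta$, apply (\ref{diff}) to $(\tilde P,\tilde\Theta)$ and $(\tilde P,\theta_k)$. This gives $\alpha(\tilde P,\tilde\Theta)=O(z^k)$ for every $k$, so $\alpha(\tilde P,\tilde\Theta)=0$.

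{\it Step 2: removal of redundant controls.} Let $\Xi$ consist of the last $m-r$ columns of $U_2^{-1}$. Then $\cR(\tilde P)\Xi=0$, and $\Xi(s_0)$ has full column rank. Choose an $m\times r$ matrix $\Sigma$, whose columns are coordinate vectors, such that $(\Sigma\ \ \Xi(s_0))$ is invertible. Then $(\Sigma\ \ \Xi)$ is invertible over the power series ring, so $\tilde\Theta=\Sigma\Theta_1+\Xi\Theta_2$ with power series $\Theta_1,\Theta_2$. Dropping the second term does not change $\beta$. We may thus assume $\tilde\Theta=\Sigma\Theta_1$.

Put $\cR_\Sigma=\Sigma^\top\cR\Sigma$. By symmetry,
\[
(\Sigma\ \ \Xi)^\top\cR(\tilde P)(\Sigma\ \ \Xi)=\operatorname{diag}\big(\cR_\Sigma(\tilde P),0\big).
\]
Since $\cR(\tilde P)$ has rank $r$, the order $d=\ord\det\cR_\Sigma(\tilde P)$ is finite. If $r=0$, we take this determinant to be $1$ and the gains below to be zero.

{\it Step 3: convergence.} Let $\ell=d+1$, and write $\tilde P=p+z^\ell\tilde Y$, where $p$ is the Taylor polynomial of $\tilde P$ of degree $\ell$. Thus $\tilde Y$ has no constant term. The determinant of $\cR_\Sigma(p)$ has order $d$, so $z^d\cR_\Sigma(p)^{-1}$ is holomorphic at $z=0$. For a complex symmetric matrix variable $Y$, it follows that
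\[
\cR_\Sigma(p)^{-1}\cR_\Sigma(p+z^\ell Y)=I+z\,a_1(z,Y),\qquad
\cR_\Sigma(p)^{-1}\Sigma^\top\cL(p+z^\ell Y)=b(z)+z\,a_2(z,Y).
\]
Here $a_1,a_2$ are holomorphic and linear in $Y$, and $b=\cR_\Sigma(p)^{-1}\Sigma^\top\cL(p)$ is meromorphic. The identity $\Sigma^\top\beta(\tilde P,\tilde\Theta)=0$ reads $b+za_2(z,\tilde Y)=-[I+za_1(z,\tilde Y)]\Theta_1$. Hence $b$ has no pole at $0$. The functions
\[
\vartheta(z,Y)=-\Sigma\big[I+za_1(z,Y)\big]^{-1}\big[b(z)+za_2(z,Y)\big],\qquad
f(z,Y)=\cF\big(p+z^\ell Y,\vartheta(z,Y)\big)
\]
are therefore holomorphic near $(0,0)$, and $\tilde\Theta=\vartheta(z,\tilde Y)$. The values of $f$ are symmetric, because $f=\cQ-\cL^\top\Sigma\cR_\Sigma^{-1}\Sigma^\top\cL$, evaluated at $p+z^\ell Y$, for $z\neq0$.

By construction, $\Sigma^\top\beta(p+z^\ell Y,\vartheta(z,Y))=0$, and the columns of $\vartheta$ lie in $\Ran\Sigma$. So both terms containing $\beta$ vanish in (\ref{alg}), and
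\begin{equation}\label{envelope}
f(z,Y)-f(z,0)=z^\ell\Lambda_{\vartheta(z,Y),\vartheta(z,0)}Y.
\end{equation}
The equation $\alpha(\tilde P,\tilde\Theta)=0$ says that $\dot p+(z^\ell\tilde Y)'+f(z,\tilde Y)=0$. Since $\tilde Y=O(z)$, (\ref{envelope}) gives $\dot p+f(z,0)=O(z^\ell)$. By (\ref{envelope}) again, $g(z,Y)=-z^{-\ell}[\dot p+f(z,Y)]$ is holomorphic near $(0,0)$. The series $\tilde Y$ is a formal solution of
\begin{equation}\label{BB}
zY'+\ell Y=z\,g(z,Y),\qquad Y(0)=0.
\end{equation}
This equation has exactly one formal solution $\sum_{j\geqslant1}Y_jz^j$, because it expresses $(j+\ell)Y_j$ through $Y_1,\dots,Y_{j-1}$. It also has a holomorphic solution. Indeed, it is equivalent to
\[
Y(z)=z\int_0^1\sigma^\ell g\big(\sigma z,Y(\sigma z)\big)d\sigma,
\]
and the right-hand side is a contraction of a small closed ball of bounded holomorphic functions on a sufficiently small disc. Hence $\tilde Y$, $\tilde P$ and $\tilde\Theta$ converge.
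\end{proof}

This proof uses only that $\cM(P)$ is symmetric, affine in $P$ and holomorphic in $s$. It therefore works with complex coefficients as well, a fact needed in Theorem \ref{thm:test}.

We now construct the approximate solutions from a Riccati pair given on one side of $s_0$. Fix $\epsilon\in\{1,-1\}$ and $\delta>0$ such that $\mathcal{I}=\{s_0+\epsilon\tau:0<\tau<\delta\}\subset[0,T]$. Consider the condition
\begin{equation}\label{sub}
\Theta\in L^1(\mathcal{I}),\qquad \liminf_{\tau\downarrow0}\frac{1}{\sqrt\tau}\int_0^\tau\big|(\cG\Theta)(s_0+\epsilon\sigma)\big|d\sigma<\sqrt2.
\end{equation}
If $\Theta\in L^2(\mathcal{I})$, then (\ref{sub}) holds with limit $0$, by the Cauchy--Schwarz inequality.

\begin{mypro}\label{pro:ind}
Let (H1)-(H2) hold, and let $(P,\Theta)$ be a Riccati pair on $\mathcal{I}$ satisfying (\ref{sub}). Then $P$ has a limit $P_0$ at $s_0$, and approximate solutions of all orders exist at $(s_0,P_0)$.
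\end{mypro}

\begin{proof}
The equation $\alpha(P,\Theta)=0$ is affine in $P$ with integrable coefficients. By Gronwall's inequality, $P$ is bounded and $\dot P\in L^1(\mathcal{I})$, so $P_0$ exists.

We regard functions on $\mathcal{I}$ as functions of $\tau=|z|$, and set
\[
h=1+|\Theta|,\qquad \eta(\tau)=\int_0^\tau h,\qquad \nu=|\cG\Theta|,\qquad \Phi(\tau)=\int_0^\tau\nu,\qquad \kappa=\eta+\tau h.
\]
Then $\nu\leqslant ch$, the function $\eta$ is increasing, $\tau\leqslant\eta(\tau)\to0$ as $\tau\downarrow0$, and
\begin{equation}\label{kappa}
\int_0^\tau\kappa\leqslant2\tau\eta(\tau)=o(\tau).
\end{equation}
The estimates below hold for almost every small $\tau$, with constants that may depend on the stage of the induction.

The pair $(P_0,0)$ has order $0$. Suppose that $(p,\theta)$ is an analytic approximate solution of order $k$. We write $\alpha,\beta$ for $\alpha(p,\theta),\beta(p,\theta)$.

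{\it Step 1: improvement of the gain.} Write $\cR(p)=\sum_i\lambda_i\xi_i\xi_i^\top$ by Rellich's theorem, and let $\Pi=\sum_{\ord\lambda_i>k}\xi_i\xi_i^\top$. This is an analytic orthogonal projection, and for some $c_0>0$,
\begin{equation}\label{gap}
\Pi\cR(p)=O(\tau^{k+1}),\qquad |(I-\Pi)\cR(p)v|\geqslant c_0\tau^k|(I-\Pi)v|,\quad v\in\mathbb{R}^m.
\end{equation}
Replace $\theta$ by $\theta-\sum_{\ord\lambda_i\leqslant k}\lambda_i^{-1}\xi_i\xi_i^\top\beta$, which is analytic because $\beta=O(z^k)$. This replaces $\beta$ by $\Pi\beta$. By (\ref{diff}) with $p_1=p_2=p$, the new pair still has order $k$. We may therefore assume that
\[
\beta=\Pi\beta=z^k\beta_0+O(z^{k+1})
\]
for a constant matrix $\beta_0$. We shall prove that $\beta_0=0$.

{\it Step 2: comparison with $(P,\Theta)$.} Let $Y=P-p$. By (\ref{diff}), $\dot Y+\Lambda_{\Theta,\theta}Y=-\alpha-\Theta^\top\beta$. Since $\theta$ is bounded, $|\Lambda_{\Theta,\theta}|\leqslant ch$. Gronwall's inequality gives
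\begin{equation}\label{gron}
|Y(\tau)|\leqslant e^{c\eta(\tau)}\int_0^\tau\big(|\alpha|+|\Theta^\top\beta|\big),\qquad\text{so that}\qquad Y=O(\tau^k\eta).
\end{equation}
By (\ref{RG}), the equation $\beta(P,\Theta)=0$ now becomes
\begin{equation}\label{stat}
\beta+\cR(p)(\Theta-\theta)=-\cG^*Y\cG\Theta+O(\tau^k\eta).
\end{equation}
Put $K=\cG(s_0)\Pi(s_0):\mathbb{R}^m\to\mathbb{H}$, so that $\cG\Pi=K+O(\tau)$.

Multiply (\ref{stat}) by $I-\Pi$. Using (\ref{gap}) and (\ref{gron}), we get $|(I-\Pi)\Theta|=O(1+\eta\nu)$. Since $K\Theta=\cG\Theta-\cG(I-\Pi)\Theta+O(\tau h)$, it follows that
\begin{equation}\label{KTheta}
|K\Theta|\leqslant\nu+O(1+\eta\nu+\tau h).
\end{equation}
Next multiply (\ref{stat}) by $z^{-k}\Pi$. Using (\ref{gap}) and (\ref{gron}) again, we get
\begin{equation}\label{beta0}
\beta_0=-z^{-k}K^*Y\cG\Theta+O(\kappa).
\end{equation}

{\it Step 3: vanishing of $\beta_0$.} By (\ref{beta0}), the orthogonal projection of the columns of $\beta_0$ onto $\ker K$ is $O(\kappa)$. It is constant, so it is zero by (\ref{kappa}). Hence $\beta_0=K^*w$, where $w=K(K^*K)^\dagger\beta_0:\mathbb{R}^n\to\mathbb{H}$. Apply $K(K^*K)^\dagger$ to (\ref{beta0}). As $K(K^*K)^\dagger K^*$ is an orthogonal projection,
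\begin{equation}\label{w}
|w|\leqslant\tau^{-k}|Y|\nu+O(\kappa).
\end{equation}
On the other hand, $\Theta^\top\beta_0=(K\Theta)^*w$, so (\ref{KTheta}) gives
\[
|\alpha|+|\Theta^\top\beta|\leqslant\tau^k\big[\,|w|\nu+O(1+\eta\nu+\tau h)\big].
\]
Substituting this in (\ref{gron}), we obtain
\[
\tau^{-k}|Y|\leqslant(|w|+c\eta)\Phi+O(\tau).
\]
Together with (\ref{w}), this yields $|w|\leqslant(|w|+c\eta)\Phi\Phi'+O(\kappa)$. Integrate over $(0,\tau)$, use (\ref{kappa}), and divide by $\tau$:
\[
|w|\leqslant\big(|w|+c\eta(\tau)\big)\frac{\Phi(\tau)^2}{2\tau}+o(1).
\]
By (\ref{sub}), $\liminf_{\tau\downarrow0}\Phi(\tau)^2/(2\tau)<1$. Therefore $w=0$ and $\beta_0=0$.

{\it Step 4: improvement of $p$.} We now have $\beta=O(z^{k+1})$ and $\alpha=z^k\alpha_0+O(z^{k+1})$. The matrix $\alpha+\theta^\top\beta$ is symmetric, so $\alpha_0$ is symmetric. The pair $\big(p-\frac{z^{k+1}}{k+1}\alpha_0,\ \theta\big)$ is then an analytic approximate solution of order $k+1$.
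\end{proof}

\begin{mythm}\label{thm:rem}
Let (H1)-(H2) hold, and let $(P,\Theta)$ be a Riccati pair on $\mathcal{I}$ satisfying (\ref{sub}). Then there is an analytic Riccati pair $(\tilde P,\tilde\Theta)$ on a two-sided neighbourhood of $s_0$ such that $\tilde P=P$ on $\mathcal{I}$ near $s_0$.
\end{mythm}

\begin{proof}
Propositions \ref{pro:ind} and \ref{pro:formal} give an analytic Riccati pair with $\tilde P(s_0)=P_0$. Since $\Theta$ is integrable and $\tilde\Theta$ is bounded near $s_0$, Proposition \ref{pro:diff} gives $\tilde P=P$.
\end{proof}

We can now answer the question raised in the introduction.

\begin{mythm}\label{thm:main}
Let (H1)-(H2) hold.

(i) Let $(P,\Theta)$ be a Riccati pair on $[t,T]$ with $\Theta\in L^2$. Then $P$ is analytic on $[t,T]$. Outside a finite set, $-\cR(P)^\dagger\cL(P)$ coincides with a function $\Theta^\circ$ that is analytic on $[t,T]$, and $(P,\Theta^\circ)$ is a Riccati pair.

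(ii) Suppose that Problem (SLQP)$^0$ is closed-loop solvable on $[t,T]$, and let $P$ be as in Proposition \ref{pro:LS}. Then the analytic function $\Theta^\circ$ is an optimal gain. The corresponding optimal pair satisfies
\[
\mathbb{E}\sup_{t\leqslant s\leqslant T}\big(|X(s)|^q+|u(s)|^q\big)\leqslant c_q|x|^q,\qquad 2\leqslant q<\infty.
\]

(iii) In the situation of (ii), write $X(s)=\mathbb{X}(s)x$. Let $\mathbf{E}_0$ be the set of marks $e$ for which
\[
\Delta(s,e):=\det\big[I+F(s,e)+G(s,e)\Theta^\circ(s)\big]
\]
vanishes for all $s\in[t,T]$. Then
\[
\mathbb{P}\big(\mathbb{X}(s)\text{ is invertible}\big)=\exp\big\{-\pi(\mathbf{E}_0)(s-t)\big\},\qquad s\in[t,T].
\]
In particular, if $\Delta(s_1,\cdot)\neq0$ $\pi$-a.e.\ for a single $s_1\in[t,T]$, then almost surely $\mathbb{X}$ is invertible throughout $[t,T]$.
\end{mythm}

\begin{proof}
(i) Theorem \ref{thm:rem} applies at every $s_0\in[t,T]$, on each side that lies in $[t,T]$. At an interior point, the two analytic extensions have the same value at $s_0$, so they coincide by Proposition \ref{pro:diff}. Thus $P$ is analytic, and near $s_0$ it belongs to an analytic Riccati pair $(P,\tilde\Theta)$.

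Write $\cR=\cR(P)=\sum_i\lambda_i\xi_i\xi_i^\top$ and $\cL=\cL(P)$. On a punctured neighbourhood of $s_0$,
\[
-\cR^\dagger\cL=\cR^\dagger\cR\tilde\Theta=\sum_{\lambda_i\not\equiv0}\xi_i\xi_i^\top\tilde\Theta,
\]
and the right-hand side is analytic at $s_0$. Finitely many such neighbourhoods, with their centres, cover $[t,T]$, and the local expressions define $\Theta^\circ$. Finally, $\cR\Theta^\circ=\cR\tilde\Theta$ and $\cL^\top\Theta^\circ=-\tilde\Theta^\top\cR\Theta^\circ=\cL^\top\tilde\Theta$. Hence $(P,\Theta^\circ)$ is a Riccati pair.

(ii) Optimality follows from (i) and Proposition \ref{pro:LS}. The closed-loop equation has bounded coefficients, and $\pi$ is finite. The moment bound is then the standard consequence of Kunita's inequality \cite[Section 4.4]{Applebaum} and Gronwall's inequality.

(iii) The measure $N$ has finitely many atoms. Between them, $\mathbb{X}$ solves a linear Brownian equation with bounded coefficients, whose fundamental matrix is invertible. At an atom with time $\sigma$ and mark $e$, it is multiplied by a matrix with determinant $\Delta(\sigma,e)$. So $\mathbb{X}(s)$ is invertible exactly when $N$ has no atom in $\{(e,\sigma):t<\sigma\leqslant s,\ \Delta(\sigma,e)=0\}$. For $e\notin\mathbf{E}_0$, the analytic function $\Delta(\cdot,e)$ has finitely many zeros in $[t,T]$. By Fubini's theorem, the set in question has intensity $\pi(\mathbf{E}_0)(s-t)$.
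\end{proof}

Part (i) has two further uses. By \cite[Theorem 3.2]{LS}, a closed-loop solvable problem with nonhomogeneous terms has an optimal strategy whose gain is $-\cR(P)^\dagger\cL(P)\in L^2$, with the same $P$. This gain thus has an analytic version, however irregular the nonhomogeneous terms are. Also, since (i) needs no sign condition, it applies to the Riccati equation for closed-loop saddle points of zero-sum games in \cite{SY}.

By Proposition \ref{pro:LS}, the times $t\in[0,T)$ for which the problem is closed-loop solvable on $[t,T]$ form an interval. We next describe what happens at its left end.

\begin{mythm}\label{thm:end}
Let (H1)-(H2) hold. Suppose that this interval is nonempty, and let $t_*$ be its infimum.

(i) If Problem (SLQP)$^0$ is closed-loop solvable on $[t_*,T]$, then $V(t,x)=-\infty$ for all $t\in[0,t_*)$ and $x\in\mathbb{R}^n$.

(ii) Otherwise, let $\Theta$ be an optimal gain on $[t,T]$ for every $t>t_*$, for example $\Theta^\circ$. Then either $\Theta\notin L^1(t_*,T)$, or
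\[
\liminf_{\tau\downarrow0}\frac1{\sqrt\tau}\int_{t_*}^{t_*+\tau}|\cG(s)\Theta(s)|ds\geqslant\sqrt2.
\]
\end{mythm}

\begin{proof}
(i) Let $t<t_*$. By Theorem \ref{thm:main}, $(P,\Theta^\circ)$ extends to an analytic Riccati pair on $[t',T]$ for some $t'\in[t,t_*)$. The problem is not closed-loop solvable on $[t',T]$. By Proposition \ref{pro:LS} and continuity, there is a vector $v_0$ with $\langle\cR(P)v_0,v_0\rangle<0$ on a subinterval of $[t',t_*]$. Take $v=v_0$ there and $v=0$ elsewhere. Then (\ref{square}) gives a control $u_0$ with $J(t',0;u_0)<0$. Extend $u_0$ by zero to $[t,T]$. The function $\lambda\mapsto J(t,x;\lambda u_0)$ is quadratic with leading coefficient $J(t',0;u_0)$, so it is unbounded below.

(ii) By Proposition \ref{pro:LS}, $\Theta$ belongs to a Riccati pair on $(t_*,T]$ with $P(T)=H$ and $\cR(P)\geqslant0$. If both alternatives fail, Theorem \ref{thm:rem} applies at $t_*$. Replacing $\Theta$ by $\tilde\Theta$ near $t_*$ gives a Riccati pair on $[t_*,T]$ with the same $P$ and a gain in $L^2$. By Proposition \ref{pro:LS}, the problem is closed-loop solvable on $[t_*,T]$, a contradiction.
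\end{proof}

It remains to decide when the interval is nonempty. If $\cR(H)$ is singular at $s=T$, the usual local existence theorems for differential equations do not apply. For $k\geqslant1$, consider the following condition.

\textbf{(C$_k$)} There are real matrix polynomials $p,\theta$ of degree at most $k$ that form an approximate solution of order $k$ at $(T,H)$ and satisfy $\cR(p)+(T-s)^kI\geqslant0$ for all $s<T$ close to $T$.

\begin{mythm}\label{thm:test}
Let (H1)-(H2) hold.

(i) Problem (SLQP)$^0$ is closed-loop solvable on $[t,T]$ for some $t<T$ if and only if (C$_k$) holds for every $k$.

(ii) There is an integer $k_0$, depending only on $n$ and $m$, such that for time-independent coefficients the single condition (C$_{k_0}$) is necessary and sufficient. In this case, closed-loop solvability on some $[t,T]$ is a semialgebraic condition on $H$ and the coefficients of the affine map $\cM$.
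\end{mythm}

\begin{proof}
(i) If the problem is closed-loop solvable, the Taylor polynomials of degree $k$ of $P$ and $\Theta^\circ$ at $T$ satisfy (C$_k$).

Conversely, Proposition \ref{pro:formal} gives an analytic Riccati pair $(\tilde P,\tilde\Theta)$ near $T$ with $\tilde P(T)=H$. It also shows that (C$_k$) implies
\begin{equation}\label{lower}
\cR(\tilde P)\geqslant-2(T-s)^kI\qquad\text{for $s<T$ close to $T$.}
\end{equation}
An analytic eigenvalue of $\cR(\tilde P)$ that is not identically zero has the form $(c+o(1))(T-s)^j$ with $c\neq0$. Taking $k>j$ in (\ref{lower}) gives $c>0$. Hence $\cR(\tilde P)\geqslant0$ on some $[t,T]$, and Proposition \ref{pro:LS} applies.

(ii) We allow complex data. Let $a\in\mathbb{C}^\mu$ list the entries of a complex symmetric $H$ and the coefficients of an affine map $\cM$ between complex symmetric matrices of sizes $n$ and $n+m$. Here $\mu$ depends only on $n$ and $m$. Recall that a set is {\it constructible} if it is a finite Boolean combination of algebraic sets. By Chevalley's theorem, projections of constructible sets are constructible \cite[Chapter 1]{BPR}. Let $\mathcal{Z}_k$ be the set of $a$ that admit a complex approximate solution of order $k$ at $(T,H)$. These sets decrease with $k$, and each is the projection of an algebraic set.

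Fix an $m\times r$ matrix $\Sigma$ of distinct coordinate vectors and an integer $d\geqslant0$. We use the notation of Step 3 of Proposition \ref{pro:formal}, with $\ell=d+1$. Consider the pairs $(a,p)$, where $p$ is a symmetric polynomial of degree at most $\ell$ with $p(T)=H$, such that:
\begin{itemize}
\item[(a)] $\det\cR_\Sigma(p)=\gamma z^d+O(z^{d+1})$ with $\gamma\neq0$;
\item[(b)] $b$ has no pole at $0$, and $\dot p+f(z,0)=O(z^\ell)$;
\item[(c)] for the formal solution $\tilde Y$ of (\ref{BB}), the series $\tilde P=p+z^\ell\tilde Y$ and $\tilde\Theta=\vartheta(z,\tilde Y)$ satisfy $\beta(\tilde P,\tilde\Theta)=0$, and all minors of $\cR(\tilde P)$ of size $r+1$ vanish.
\end{itemize}
Given the preceding conditions, every coefficient of the series in (b) and (c) is a polynomial in $a$, the coefficients of $p$, and $1/\gamma$. By Hilbert's basis theorem, finitely many of the resulting equations imply the rest. So these pairs form a constructible set, and so does its projection $\mathcal{W}_{\Sigma,d}\subseteq\mathbb{C}^\mu$.

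The proof of Proposition \ref{pro:formal} shows that $\bigcap_k\mathcal{Z}_k\subseteq\bigcup_{\Sigma,d}\mathcal{W}_{\Sigma,d}$. Thus the countably many constructible sets $\mathcal{W}_{\Sigma,d}$ and $\mathbb{C}^\mu\setminus\mathcal{Z}_k$ cover $\mathbb{C}^\mu$. Such a cover has a finite subcover. Indeed, an irreducible complex variety is not a countable union of proper subvarieties, so some member of the cover contains a dense Zariski open subset of it, and one concludes by induction on the dimension. Consequently there are $k_0$ and $d_0<k_0$, depending only on $n$ and $m$, with
\[
\mathcal{Z}_{k_0}\subseteq\bigcup_{\Sigma}\bigcup_{d\leqslant d_0}\mathcal{W}_{\Sigma,d}.
\]

Now let real data satisfy (C$_{k_0}$). They lie in some $\mathcal{W}_{\Sigma,d}$ with $d\leqslant d_0$, which provides a complex formal pair $(\tilde P,\tilde\Theta)$ with $\alpha=\beta=0$. Its complex conjugate is another such pair, so $\tilde P$ is real by the uniqueness in Step 1 of Proposition \ref{pro:formal}. Since $\alpha$ and $\beta$ are affine in $\theta$, the pair $(\tilde P,\operatorname{Re}\tilde\Theta)$ is a real formal solution. By Proposition \ref{pro:formal}, $\tilde P$ belongs to a real analytic Riccati pair.

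By (a) and (c), $\cR(\tilde P)=\sum_{i=1}^r\lambda_i\xi_i\xi_i^\top$, where no $\lambda_i$ is identically zero. Moreover,
\[
\det\cR_\Sigma(\tilde P)=\lambda_1\cdots\lambda_r\,\big(\det[\Sigma^\top(\xi_1\ \cdots\ \xi_r)]\big)^2
\]
has order $d$. Hence $\ord\lambda_i\leqslant d_0<k_0$ for each $i$. The argument in (i) therefore needs (\ref{lower}) only for $k=k_0$, and the problem is closed-loop solvable on some $[t,T]$. Finally, (C$_{k_0}$) is a first-order formula in the real data, so it defines a semialgebraic set by the Tarski--Seidenberg theorem \cite[Chapter 2]{BPR}.
\end{proof}

We end this section with four examples. In each, $T=1$, the state and controls are scalar, and $\tilde N$, $\tilde N_1$, $\tilde N_2$ are independent compensated Poisson processes of rate one.

\begin{myex}[The threshold is sharp]
Let
\[
dX=u\,d\tilde N,\qquad J=\mathbb{E}\bigg\{X(1)^2+\int_t^12Xu\,ds\bigg\}.
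\]
Then $\cQ=0$, $\cL=1$, $\cR(P)=P$ and $|\cG\Theta|=|\Theta|$. The functions $P=\sqrt{2s-1}$ and $\Theta=-1/P$ form a Riccati pair on $[\frac12,1]$, and $P$ is not analytic at $\frac12$. Here $\Theta\in L^q$ for every $q<2$, and
\[
\int_{1/2}^{1/2+\tau}|\cG\Theta|ds=\sqrt{2\tau}.
\]
So equality cannot be allowed in (\ref{sub}), and $L^2$ cannot be replaced by any $L^q$ with $q<2$ in Theorem \ref{thm:main}(i). By Propositions \ref{pro:LS} and \ref{pro:diff}, $t_*=\frac12$, and equality holds in Theorem \ref{thm:end}(ii).
\end{myex}

\begin{myex}[A removable degeneracy]
We take a state equation of the form used in \cite[Example 1.2]{DWXZ}, with a different cost:
\[
dX=u\,ds+u\,d\tilde N,\qquad J=\mathbb{E}\bigg\{X(1)^2-\int_t^1X^2ds\bigg\}.
\]
Then $\cQ=-1$ and $\cL(P)=\cR(P)=P$, so $P=2\exp(s-1)-1$ and $\Theta^\circ=-1$. The effective weight changes sign at $t_*=1-\log2$, and Theorem \ref{thm:end}(i) applies. Here $\mathbf{E}_0=\mathbf{E}$, as the first jump sends the optimal state to zero.
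\end{myex}

\begin{myex}[Smoothness is not enough]\label{ex:smooth}
Let $dX=u\,d\tilde N$ and $J=\mathbb{E}\int_t^1R(u-\varphi X)^2ds$, where
\[
R(s)=\exp\Big(-\frac1{1-s}\Big),\qquad \varphi(s)=\frac{1}{\sqrt{1-s}\,\big(1-\log(1-s)\big)}.
\]
The weights $R$, $S=-R\varphi$ and $Q=R\varphi^2$ belong to $C^\infty[0,1]$. The function $\varphi$ lies in $L^2$, but in no $L^q$ with $q>2$. The unique optimal control is $u=\varphi X_-$, and
\begin{equation}\label{product}
X(1)=x\exp\Big(-\int_t^1\varphi\,ds\Big)\prod_i\big(1+\varphi(s_i)\big),
\end{equation}
where the $s_i$ are the jump times in $(t,1]$. Let $x\neq0$. The event of exactly one jump gives $\mathbb{E}|X(1)|^q\geqslant c\int_t^1(1+\varphi)^qds=\infty$ for every $q>2$.
\end{myex}

\begin{myex}[Nash equilibria behave differently]\label{ex:nash}
Consider the two-player game with constant coefficients
\[
dX=u_1d\tilde N_1+u_2d\tilde N_2,\qquad J_i=\mathbb{E}\int_t^1\Big(\frac13u_j^2-2Xu_i\Big)ds,\qquad\{i,j\}=\{1,2\}.
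\]
Put $P=(1-s)^{1/3}$ and $\varphi=1/P\in L^2$, so that $\dot P=-\varphi^2/3$. If player $j$ uses $u_j=\varphi X_-$, then It\^o's formula for $PX^2$ gives
\[
J_i=P(t)x^2+\mathbb{E}\int_t^1P(u_i-\varphi X)^2ds.
\]
Thus $(\varphi,\varphi)$ is a closed-loop Nash equilibrium in which each best response is unique. Its value is not analytic at $s=1$, and its gains are unbounded. Formula (\ref{product}) holds with $2\varphi$ in the exponent and the jump times of both processes. Since $\varphi\notin L^3$, we get $\mathbb{E}|X(1)|^3=\infty$ for $x\neq0$.
\end{myex}

\section{Concluding remarks}

For deterministic coefficients that are analytic in time, closed-loop solvability is the same property whether gains are required to be square-integrable, bounded or analytic. This gives bounded closed-loop jump matrices and, for the homogeneous problem, an optimal state with all moments. Example \ref{ex:nash} shows that analyticity is not a general feature of Riccati-type systems. Our proof depends on the cancellation in (\ref{alg}), which holds because the whole gain is a stationary point of one quadratic form.

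Two questions are left open. The proof of Theorem \ref{thm:test} gives no explicit value of $k_0(n,m)$ and no estimate of the horizon, and effective bounds would be useful. It would also be interesting to know whether Theorem \ref{thm:main} has an analogue for quasi-analytic coefficients, which exclude the flat functions used in Example \ref{ex:smooth}.

\end{document}
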